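\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\LG}{\mathbf{L}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ag}{\text{\sc Ag}}
\newcommand{\al}{\alpha}
\newcommand{\diam}[1]{\langle #1\rangle}
\newcommand{\true}{\mathtt{tt}}
\newcommand{\false}{\mathtt{ff}}
\newcommand{\fx}{\mathsf{fx}}
\newcommand{\Inv}{\mathit{Inv}}
\newcommand{\Lp}{\mathsf{Lp}}
\newcommand{\Dn}{\mathsf{Dn}}
\newcommand{\Up}{\mathsf{Up}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\diag}{\mathit{diag}}
\newcommand{\rt}{\mathit{root}}
\newcommand{\inn}{\mathit{inner}}
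\newcommand{\one}{\mathit{one}}
\newcommand{\nxt}{\mathit{next}}

\title{Finite Models for Fusions of Modal Logics with Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies finite models for multi-agent modal logics with fixed-point operators. Each agent has its own class of frames, closed under generated subframes, disjoint unions and bounded morphic images, and no condition links different agents. We prove that such a logic has the finite model property exactly when each of its single-agent parts has it and at most one of the classes is \emph{reversible}, which is a weak form of symmetry. We also prove that decidability of finite satisfiability passes from the agents to the logic when all but at most one of the classes are \emph{elastic}, that is, allow any state to be multiplied. Every class that is not elastic has a decidable partner with which finite satisfiability is undecidable. For the conditions $D,T,B,4,5$, the finite model property holds if and only if at most one agent is symmetric and every symmetric agent is transitive. This answers a question of Aceto et al.\ and shows, contrary to a remark of theirs, that the $\mu$-calculus of multi-agent belief has the finite model property.
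\end{abstract}

\section{Introduction}

We study multi-agent modal logics that have least and greatest fixed-point operators and that assign a class of frames to each agent. Aceto, Achilleos, Anastasiadi, Francalanza and Ing\'olfsd\'ottir \cite{AAAFI22} introduced a family of such logics, whose classes are given by the conditions $D,T,B,4,5$. We allow each agent any \emph{modal class}, by which we mean a class that is closed under generated subframes, disjoint unions and bounded morphic images. The frames of any consistent normal modal logic form such a class. Our aim is to tell, by looking at the agents one at a time, how the combined logic behaves on finite models.

A combination of this kind is called a fusion. Without recursion, a fusion inherits the finite model property from its parts \cite{KW91,FS96}. With recursion, a single fixed point can pass between the agents without bound, and the transfer fails. The $\mu$-calculus has the finite model property for any number of agents \cite{Kozen83,Kozen88}, and so does $\mathbf{S5}^\mu$ for one agent, but D'Agostino and Lenzi \cite{DL13} show that $\mathbf{S5}^\mu$ loses it with two. Aceto et al.\ prove the property for agents with conditions among $D,T,4$. They remark that it fails when two agents have $B$ or $5$, and they leave the case of one such agent open. The question matters for their tableaux, whose termination conditions need a bound on the size of models. The journal version \cite{AAAFI24} decides satisfiability over arbitrary models for their whole family by another route.

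The closest work on finite satisfiability concerns backward modalities. The two-way $\mu$-calculus is decidable but lacks the finite model property \cite{Vardi98}, and Boja\'nczyk \cite{Boj02} proved that its finite satisfiability problem is decidable as well. B\'ar\'any and Boja\'nczyk \cite{BB12} extend this to guarded fixed-point logic, and D'Agostino and Lenzi \cite{DL15} treat finite symmetric frames. Each of these results concerns a fixed class of structures. For general fusions, Kikot, Shapirovsky and Zolin \cite{KSZ20} obtain finite models by filtration when recursion is limited to transitive closure, and Pacheco \cite{Pacheco25} studies the alternation hierarchy.

Our results rest on two conditions on a single class. Informally, a class is \emph{reversible} when some finite behaviour can only be realized at a state to which one can return after leaving it. It is \emph{elastic} when any state of a finite frame can be multiplied until its copies make up almost the whole frame. For modal classes, we prove the following.
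\begin{itemize}
\item A fusion has the finite model property if and only if each class has it and at most one class is reversible (Theorem~\ref{thm:fmp}).
\item If all but at most one of the classes are elastic, then finite satisfiability is decidable for the fusion if and only if it is decidable for each class (Theorem~\ref{thm:finsat}).
\item For every class that is not elastic there is a second class, with the finite model property and decidable satisfiability, such that finite satisfiability for their fusion is undecidable (Theorem~\ref{thm:undec}).
\end{itemize}
The first result classifies the whole family of \cite{AAAFI22} (Corollary~\ref{cor:cube}). One agent with $B$ and neither $4$ nor $5$ already destroys the finite model property. On the other hand, any number of $\mathbf{KD45}$ agents keep it, even next to one $\mathbf{S5}$ agent. Thus, recursion separates knowledge from belief, and the remark mentioned above needs to be corrected.

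Our method is to cut a model into single-agent pieces, which we call blocks. Several ingredients come from earlier work. Tree-like arrangements of single-agent frames and the matching of the numbers of states of each type are standard for fusions \cite{KW91,FS96,BLSW02}. Summaries of the traces that return to a state are Vardi's annotations \cite{Vardi98}. That finite models correspond to tree-like models with bounded signatures, and that boundedness can be tested on regular trees, is the idea of Boja\'nczyk \cite{Boj02}. The difficulty here is that we know nothing about the shape of the frames. We therefore describe each block by a single-agent formula, and we ask no more of its class than whether that formula has a finite model.

Section~\ref{sec:back} fixes the notation and recalls the results that we use. Section~\ref{sec:cond} defines the two conditions and states the theorems. Their positive parts are proved in Section~\ref{sec:blocks} and their negative parts in Section~\ref{sec:fail}. Section~\ref{sec:cube} applies them to $D,T,B,4,5$, and Section~\ref{sec:concl} lists open questions.

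\section{Definitions and Background}\label{sec:back}

\subsection{Multi-Agent Logics with Recursion}

We fix a finite nonempty set $\Ag$ of agents and an infinite supply of propositional variables.

\begin{definition}
Formulas are given by the following grammar, where $\al\in\Ag$:
\[
\varphi,\psi ::= p \mid \neg p \mid \true \mid \false \mid X \mid \varphi\land\psi \mid \varphi\lor\psi \mid \diam{\al}\varphi \mid [\al]\varphi \mid \mu X.\varphi \mid \nu X.\varphi .
\]
\end{definition}

We use the usual semantics on Kripke models \cite{Kozen83},\cite{AAAFI22}. Formulas are closed unless they are subformulas of a formula under discussion. After renaming, each variable $X$ is bound by a unique subformula $\fx(X)$. The negation of a closed formula is defined by duality. We abbreviate
\[
[\al]^*\psi=\nu X.(\psi\land[\al]X),\qquad
\diam{\al}^*\psi=\mu X.(\psi\lor\diam{\al}X),\qquad
\Inv(\psi)=\nu X.\Big(\psi\land\bigwedge_{\al\in\Ag}[\al]X\Big).
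\]

A \emph{frame} $F$ is a nonempty set of states with one binary relation. A \emph{generated subframe} is a nonempty part of $F$ that is closed under successors. A \emph{bounded morphism} $f:F'\to F$ maps the successors of each state $x$ onto the successors of $f(x)$; it need not be surjective. Truth is preserved when we pass to a generated subframe, and when we pull a valuation back along a bounded morphism. The \emph{component} of a state is its strongly connected component, which always includes the state itself.

\begin{definition}
A \emph{modal class} is a nonempty class of frames that is closed under generated subframes, disjoint unions and bounded morphic images. A \emph{logic} $\LG$ assigns a modal class $\LG(\al)$ to each agent. An \emph{$\LG$-model} is a Kripke model $(W,(R_\al)_{\al\in\Ag},V)$ with $(W,R_\al)\in\LG(\al)$ for every $\al$.
\end{definition}

A formula is (\emph{finitely}) \emph{$\LG$-satisfiable} when it holds at a state of a (finite) $\LG$-model, and $\LG$ has the \emph{finite model property} when the two notions agree. Applied to a modal class, these terms refer to its single-agent logic. They always concern formulas with recursion.

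\begin{remark}\label{rem:point}
Every modal class has a frame with one state, as in Makinson's theorem \cite{Mak71}. Indeed, a state without successors generates such a frame, and a frame with no such state maps onto a reflexive point. Using disjoint unions of these frames, we can expand any model for $\LG(\al)$ to an $\LG$-model on the same states. Hence a formula that only mentions $\al$ is (finitely) $\LG$-satisfiable if and only if it is (finitely) $\LG(\al)$-satisfiable.
\end{remark}

\subsection{Known Results}\label{sec:known}

We use the game semantics of the $\mu$-calculus in the form of pre-models. Let $Q$ be the set of subformulas of a formula $\varphi$. Choose \emph{priorities} $\Omega:Q\to\{0,\dots,d\}$ that are odd on least-fixed-point variables, even on greatest-fixed-point variables, and $0$ elsewhere, with $\Omega(X)>\Omega(Y)$ whenever $\fx(Y)$ is a proper subformula of $\fx(X)$. An infinite sequence of priorities is \emph{odd} when the largest one that occurs infinitely often is odd.

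A \emph{type} is a set $t\subseteq Q$, together with a chosen disjunct for each disjunction in $t$. It may not contain $\false$, nor both $p$ and $\neg p$, and it must be closed under \emph{local successors}. These are both conjuncts of a conjunction, the chosen disjunct of a disjunction, the body of a fixed-point formula, and $\fx(X)$ for a variable $X$.

A \emph{pre-model} on $(W,(R_\al)_{\al})$ gives each state $x$ a type $t(x)$, and it chooses an $R_\al$-successor of $x$ as the \emph{witness} for each $\diam{\al}\psi\in t(x)$. A \emph{position} is a pair $(x,\psi)$ with $\psi\in t(x)$. The \emph{steps} from a position are:
\begin{itemize}
\item \emph{local steps} $(x,\psi)\to(x,\psi')$, where $\psi'$ is a local successor of $\psi$ in $t(x)$;
\item \emph{$\al$-steps} $(x,[\al]\psi')\to(y,\psi')$ for all $xR_\al y$, and $(x,\diam{\al}\psi')\to(y,\psi')$ for the witness $y$.
\end{itemize}
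Every step must end in a position, and its priority is $\Omega(\psi')$. A \emph{trace} is a path of steps. The pre-model is \emph{well-founded} when it has no odd infinite trace.

\begin{theorem}[\cite{SE89,EJ91}]\label{thm:pre}
The formula $\varphi$ holds at a state $x$ of $(W,(R_\al)_\al)$ under some valuation if and only if there is a well-founded pre-model on $(W,(R_\al)_\al)$ with $\varphi\in t(x)$.
\end{theorem}

We need three more standard facts. In a parity game, each player has one positional strategy that wins from all of that player's winning positions \cite{EJ91}. Alternating parity automata on Kripke models translate effectively to equivalent $\mu$-calculus formulas \cite{Wilke01}. In a game on a finite graph with an $\omega$-regular winning condition, the winner is computable and has a finite-memory winning strategy \cite{BL69}.

\begin{theorem}[\cite{AAAFI22,DL15}]\label{thm:single}
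A class of frames defined by conditions among seriality, reflexivity and transitivity has the finite model property and decidable satisfiability. Finite satisfiability is decidable for the class of symmetric frames.
\end{theorem}

\section{Reversible and Elastic Classes}\label{sec:cond}

\subsection{Two Conditions on Frames}

\begin{definition}
Let $\C$ be a modal class.
\begin{itemize}
\item $\C$ is \emph{reversible} if there are a finite $F\in\C$ and a state $r\in F$ with the following property. For every finite $F'\in\C$, every bounded morphism $f:F'\to F$ and every $r'\in f^{-1}(r)$, the component of $r'$ has a state outside $f^{-1}(r)$.
\item $\C$ is \emph{elastic} if for every finite $F\in\C$, $r\in F$ and $\varepsilon>0$, there are a finite $F'\in\C$ and a bounded morphism $f:F'\to F$ with $|f^{-1}(r)|\geq(1-\varepsilon)|F'|$.
\end{itemize}
\end{definition}

\begin{example}\label{ex:classes}
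\begin{enumerate}
\item[(a)] A modal class of symmetric frames that contains the two-element cluster $\{r,s\}$ is reversible. Any state mapped to $r$ has a successor mapped to $s$, and by symmetry the two share a component.
\item[(b)] A modal class is not reversible if, for each of its frames and each state $r$, one can stay in the class by adding a fresh state that sees the successors of $r$, and possibly itself when $r$ is reflexive. This covers the frames of $\mathbf{K}$, $\mathbf{S4}$, $\mathbf{S4.3}$ and $\mathbf{KD45}$, and the functional frames of linear time.
\item[(c)] A modal class that is defined by first-order sentences without equality is elastic. We can replace $r$ by many copies with the same incoming and outgoing edges.
\item[(d)] The equivalence relations whose classes have at most two states form a class that is not elastic. Every bounded morphism to a two-element cluster has fibres of equal size.
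\end{enumerate}
\end{example}

\begin{lemma}\label{lem:unfold}
Let $\C$ be a modal class that is not reversible. For every finite $F\in\C$ and $r\in F$, there are a finite $F'\in\C$, a bounded morphism $f:F'\to F$ and a nonempty $S\subseteq f^{-1}(r)$, such that no edge leads from $F'\setminus S$ into $S$. Moreover, $\C$ is elastic.
\end{lemma}

\begin{proof}
By definition, there are $f:F'\to F$ and a state $r'$ whose component $S$ is included in $f^{-1}(r)$. Replace $F'$ by the subframe that $r'$ generates. Then every state with an edge into $S$ is itself in $S$.

For elasticity, take $m$ disjoint copies of $F'$ and identify their copies of $F'\setminus S$. This set is closed under successors, so the quotient map is a bounded morphism and the quotient is in $\C$. The map $f$ induces a bounded morphism from the quotient to $F$. It sends at least $m|S|$ of the $m|S|+|F'\setminus S|$ states to $r$.
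\end{proof}

\begin{lemma}\label{lem:counts}
Let $\C$ be an elastic modal class, let $F\in\C$ be finite, and let $z$ assign a positive rational number to each state of $F$. There are a finite $F'\in\C$, a bounded morphism $f:F'\to F$ and an integer $M>0$, such that $|f^{-1}(r)|=Mz(r)$ for all $r\in F$.
\end{lemma}

\begin{proof}
For each $r$, take $f_r:F_r\to F$ as in the definition of elasticity. Let $U$ be the rational matrix with entries $U_{s,r}=|f_r^{-1}(s)|/|F_r|$. It tends to the identity matrix as $\varepsilon\to0$. So, for small $\varepsilon$, the vector $a=U^{-1}z$ exists and is positive and rational. Choose $M$ so that every $Ma_r/|F_r|$ is an integer, and let $F'$ be the disjoint union of that many copies of each $F_r$. The vector of fibre sizes is $MUa=Mz$.
\end{proof}

\subsection{The Transfer Theorems}

\begin{theorem}\label{thm:fmp}
A logic $\LG$ has the finite model property if and only if every $\LG(\al)$ has the finite model property and $\LG(\al)$ is reversible for at most one agent $\al$.
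\end{theorem}

\begin{theorem}\label{thm:finsat}
Suppose that $\LG(\al)$ is elastic for all but at most one agent. Then finite $\LG$-satisfiability is decidable if and only if finite $\LG(\al)$-satisfiability is decidable for every $\al$.
\end{theorem}

\begin{theorem}\label{thm:undec}
Let $\C$ be a modal class that is not elastic. There is a modal class $\C'$, with the finite model property and decidable satisfiability, such that finite satisfiability is undecidable for the two-agent logic with classes $\C'$ and $\C$.
\end{theorem}

Among the modal classes with decidable finite satisfiability, the elastic ones are therefore exactly those that can be combined with every such class without a loss of decidability.

\section{Finite Models through Blocks}\label{sec:blocks}

In this section we fix a logic $\LG$ and a formula $\varphi$, with $Q$, $\Omega$ and $d$ as in Subsection~\ref{sec:known}. We define a game on a finite graph whose moves are single-agent models, and we turn winning strategies into finite $\LG$-models.

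\subsection{Blocks}

The priority of a finite trace is the largest priority of its steps, or $0$ if it is empty. The \emph{summary} of a trace of priority $c$ from $(x,\psi)$ to $(y,\psi')$ is the triple $(\psi,c,\psi')$. For sets $P,P'\subseteq Q\times\{0,\dots,d\}\times Q$, let
\[
P;P'=\{(\psi,\max(c,c'),\psi'')\mid(\psi,c,\psi')\in P,\ (\psi',c',\psi'')\in P'\}.
\]

\begin{definition}
A \emph{profile} is a pair $\pi=(t,\Lp)$ of a type $t$ and a set $\Lp\subseteq t\times\{0,\dots,d\}\times t$. We require that $\Lp;\Lp\subseteq\Lp$, and that $\Lp$ contains $(\psi,0,\psi)$ for all $\psi\in t$ and the summaries of all local steps of $t$.

A \emph{label} is a tuple $\ell=(t,\Lp,\Dn,\Up)$, where $(t,\Lp)$ is a profile and $\Dn,\Up$ are sets of triples with $\Dn;\Lp\subseteq\Dn$ and $\Lp;\Up\subseteq\Up$. The \emph{root label} of $(t,\Lp)$ is $(t,\Lp,\Lp,\Lp)$.
\end{definition}

There are finitely many profiles and labels. Intuitively, $\Lp$ bounds the traces from a state to itself, $\Dn$ those from a distinguished root down to the state, and $\Up$ those from the state up to the root. We write $t(\ell)$, $\Lp(\ell)$ and so on for the entries of a label, and we use the same notation for a state that carries the label.

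Let $\psi$ be $[\al]\psi'$ or $\diam{\al}\psi'$, and let $s=\{(\psi,\Omega(\psi'),\psi')\}$. We say that $\ell'$ \emph{follows $\ell$ along $\psi$} if
\[
\psi'\in t(\ell'),\qquad \Dn(\ell);s\subseteq\Dn(\ell'),\qquad\text{and}\qquad s;\Up(\ell')\subseteq\Up(\ell).
\]

\begin{definition}
An \emph{$\al$-block for a profile $\pi$} consists of a frame $F\in\LG(\al)$ that is generated by a root $r$, a label for each state, and a successor of $v$ as a witness for each state $v$ and each $\diam{\al}\psi\in t(v)$. Its $\al$-steps are defined as in a pre-model. It also has a \emph{loop step} $(v,\psi)\to(v,\psi')$ of priority $c$ for each $(\psi,c,\psi')\in\Lp(v)$. A \emph{block trace} is a path of $\al$-steps and loop steps. We require that:
\begin{enumerate}
\item[(B1)] $r$ carries the root label of $\pi$;
\item[(B2)] for each $\al$-step $(v,\psi)\to(v',\psi')$, the label of $v'$ follows the label of $v$ along $\psi$;
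\item[(B3)] no infinite block trace is odd.
\end{enumerate}
\end{definition}

By (B1), (B2) and induction on length, we see that
\begin{equation}\label{eq:block}
\text{block traces from $r$ to $v$ have summaries in $\Dn(v)$, and those from $v$ to $r$ in $\Up(v)$.}
\end{equation}
In particular, block traces from $r$ to $r$ have summaries in $\Lp(r)$.

\begin{lemma}\label{lem:define}
Given $\al$, $\pi$ and a set $A$ of labels, one can compute a formula $\beta$ that only mentions $\al$, such that $\beta$ is (finitely) $\LG(\al)$-satisfiable if and only if there is a (finite) $\al$-block for $\pi$ whose labels are all in $A$.
\end{lemma}

\begin{proof}
We use a variable $p_\ell$ for each label $\ell$. On a labelled frame, consider the following parity game between Eve and Adam. At $(v,\psi)$, Adam either takes a loop step or, if $\psi$ is $[\al]\psi'$ or $\diam{\al}\psi'$, asks for a modal move. In a modal move, a successor $v'$ is picked by Adam for a box and by Eve for a diamond. Adam wins at once if the label of $v'$ does not follow that of $v$ along $\psi$. Otherwise the play continues from $(v',\psi')$ with priority $\Omega(\psi')$. A player who cannot move loses, and Adam wins the odd plays.

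This is the acceptance game of the alternating parity automaton that has states $Z_{\psi,c}$ of priority $c$ and transitions
\[
Z_{\psi,c}\ \mapsto\ \bigwedge_{\ell}\Big(p_\ell\to\Big(m_{\ell,\psi}\land\bigwedge_{(\psi,c',\psi')\in\Lp(\ell)}Z_{\psi',c'}\Big)\Big).
\]
Here $m_{\ell,[\al]\psi'}=[\al](\xi\land Z_{\psi',\Omega(\psi')})$, where $\xi$ is the disjunction of the $p_{\ell'}$ for which $\ell'$ follows $\ell$ along $[\al]\psi'$. The case of $\diam{\al}\psi'$ is analogous, and $m_{\ell,\psi}=\true$ otherwise. So we can compute a formula $\omega_\psi$ that holds at $v$ exactly when Eve wins from $(v,\psi)$. With $\ell_0$ the root label of $\pi$, let
\[
\beta=p_{\ell_0}\land[\al]^*\bigvee_{\ell\in A}\Big(p_\ell\land\bigwedge_{\ell'\neq\ell}\neg p_{\ell'}\land\bigwedge_{\psi\in t(\ell)}\omega_\psi\Big).
\]

In a block, Eve wins from every position by picking the witnesses, so $\beta$ holds at the root. Conversely, let $\beta$ hold at $r$, and pass to the subframe that $r$ generates. The valuation labels it within $A$, and (B1) holds. Eve has one positional strategy that wins from all $(v,\psi)$ with $\psi\in t(v)$, and we take its choices as witnesses. Every $\al$-step and every block trace is then consistent with that strategy, which gives (B2) and (B3).
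\end{proof}

\subsection{The Block Games}

The games are played by Builder and Spoiler. Builder first picks a profile $\pi_0$ whose type contains $\varphi$. In round $i\geq1$:
\begin{enumerate}
\item Spoiler picks an agent $\al$;
\item Builder picks a set $A$ of labels, such that some \emph{finite} $\al$-block for $\pi_{i-1}$ has all of its labels in $A$;
\item Spoiler picks $\ell_i\in A$, and $\pi_i$ is the profile of $\ell_i$.
\end{enumerate}
Builder loses if she cannot move. In an infinite play, consider formulas $\psi_j,\psi_{j+1},\dots$ and priorities $c_{j+1},c_{j+2},\dots$, for some $j\geq0$. They form a \emph{descending thread} if $(\psi_{i-1},c_i,\psi_i)\in\Dn(\ell_i)$ for all $i>j$, and an \emph{ascending thread} if $(\psi_i,c_i,\psi_{i-1})\in\Up(\ell_i)$ for all $i>j$. A thread is odd when its sequence of priorities is odd.

Builder wins an infinite play of the \emph{one-way game} if it has no odd descending thread, and of the \emph{two-way game} if it has no odd thread of either kind. A B\"uchi automaton can guess an odd thread, so both conditions are $\omega$-regular.

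\begin{proposition}\label{prop:win}
\begin{enumerate}
\item[(a)] If $\varphi$ is finitely $\LG$-satisfiable, then Builder wins the two-way game.
\item[(b)] If $\varphi$ is $\LG$-satisfiable and every $\LG(\al)$ has the finite model property, then Builder wins the one-way game.
\end{enumerate}
\end{proposition}

\begin{proof}
Take a well-founded pre-model with $\varphi\in t(x_0)$, which is finite in case (a). Let $\Tr(x,y)$ be the set of summaries of its finite traces from $x$ to $y$, and let $\pi(x)=(t(x),\Tr(x,x))$.

For a state $x$ and an agent $\al$, consider the subframe that $x$ generates under $R_\al$. Keep the witnesses, and give each state $y$ the label
\[
\ell(x,y)=\big(t(y),\,\Tr(y,y),\,\Tr(x,y),\,\Tr(y,x)\big).
\]
This is an $\al$-block for $\pi(x)$. Condition (B1) is immediate, and (B2) holds because traces can be concatenated. For (B3), replacing each loop step of an odd block trace by a trace with that summary would give an odd trace of the pre-model. Let $A(x,\al)$ be the set of labels in this block. It is a legal move: in case (a) the block is finite, and in case (b) we apply the finite model property of $\LG(\al)$ to the formula of Lemma~\ref{lem:define}.

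Builder maintains states $x_i$ with $\pi_i=\pi(x_i)$. She answers $\al$ with $A(x_{i-1},\al)$, and when Spoiler picks $\ell_i$, she takes $x_i$ with $\ell(x_{i-1},x_i)=\ell_i$. An odd descending thread would expand to an odd trace, so there is none. This proves (b).

In case (a), suppose that there is an odd ascending thread, and let $c$ be the largest priority that it has infinitely often. Some position occurs infinitely often among the $(x_i,\psi_i)$. So there are $i<i'$ with $(x_i,\psi_i)=(x_{i'},\psi_{i'})$ and $\max(c_{i+1},\dots,c_{i'})=c$. The thread gives a trace of priority $c$ from $(x_{i'},\psi_{i'})$ to $(x_i,\psi_i)$. Repeating this trace contradicts well-foundedness.
\end{proof}

The next three subsections prove the converse, in the following form.

\begin{proposition}\label{prop:model}
The formula $\varphi$ is finitely $\LG$-satisfiable in each of these cases:
\begin{enumerate}
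\item[(a)] Builder wins the two-way game, and $\LG(\al)$ is elastic for all but at most one agent;
\item[(b)] Builder wins the one-way game, and $\LG(\al)$ is reversible for at most one agent.
\end{enumerate}
\end{proposition}

\subsection{A Tree of Blocks}

Fix a finite-memory winning strategy. Let $N$ be the finite set of pairs of a profile and a memory state that can occur at the start of a round. We call these pairs \emph{nodes}, and $n_0$ is the initial one. For each node $n$ and agent $\al$, fix a finite block $B(n,\al)$ that justifies Builder's move. Spoiler may pick the label of any state $v$ of this block, which leads to a node $\nxt(n,\al,v)$ with the same profile as $v$.

Let $B(n,\al)$ have frame $F$ and root $r$. We fix a finite $F'\in\LG(\al)$, a bounded morphism $f:F'\to F$ and a nonempty $S\subseteq f^{-1}(r)$, as follows. In case (b), if $\LG(\al)$ is not reversible, we take them from Lemma~\ref{lem:unfold}. Otherwise, $F'=F$, $f$ is the identity, and $S=\{r\}$. Each $y\in F'$ gets the label of $f(y)$. We choose its witnesses so that $f$ maps them to those of $f(y)$. Thus $f$ maps $\al$-steps to $\al$-steps.

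We now build a tree $\T$, whose vertices we call \emph{points}. Each point $x$ has a node $n(x)$, and hence a profile $(t(x),\Lp(x))$. The root $x_0$ has node $n_0$. To \emph{attach $\al$ at $x$}, we take a fresh copy of the frame $F'$ for $B(n(x),\al)$ and map all states of $S$ to $x$. Every other state $y$ becomes a child of $x$, keeps its label, and gets the node $\nxt(n(x),\al,f(y))$. We attach every agent at $x_0$. At a point that was created by attaching $\al$, we attach every agent other than $\al$. For each agent, every point is then in the image of exactly one attached copy.

The positions of $\T$ are the pairs $(x,\psi)$ with $\psi\in t(x)$. Its steps are the local steps and the images of the $\al$-steps of the attached copies. A point $x$ \emph{owns} its local steps and the steps of the copies that are attached at $x$. A trace is \emph{below} $x$ if all of its steps are owned by $x$ or by descendants of $x$.

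A trace below $x$ splits into steps owned by $x$ and maximal nonempty subtraces without such steps, which we call its \emph{excursions}. Each excursion is below a single child $z$ of $x$. It starts at $z$ if it is preceded by a step, and it ends at $z$ if it is followed by one.

\begin{lemma}\label{lem:summary}
Let $y$ be a child of $x$. A finite trace below $x$ has its summary in $\Lp(x)$ if it runs from $x$ to $x$, in $\Dn(y)$ if it runs from $x$ to $y$, and in $\Up(y)$ if it runs from $y$ to $x$. Moreover, every trace of $\T$ from a position to itself has even priority.
\end{lemma}

\begin{proof}
We prove the claim about $\Lp$ for all points at once, by induction on the length of the trace. Each excursion of a trace from $x$ to $x$ is a shorter trace below a child $z$, from $z$ to $z$. Its summary is in $\Lp(z)$, so we may replace it by a loop step. Cut the result at its visits to $x$. A piece that is not a local step stays in one attached copy, because different copies attached at $x$ only share $x$. Since $f$ sends all of $S$ to $r$, it maps such a piece to a block trace from $r$ to $r$. By \eqref{eq:block}, every piece has its summary in $\Lp(x)$, and therefore so does the trace.

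For a trace from $x$ to $y$, we again replace the excursions by loop steps. We also replace the part up to the last visit to $x$ by a loop step at $r$. What remains is mapped to a block trace from $r$ to $f(y)$, and \eqref{eq:block} applies. Traces from $y$ to $x$ are treated in the same way, using the first visit to $x$.

Finally, take a nonempty trace from a position to itself, and the deepest point $x$ such that the trace is below $x$. If it visits $x$, rotate it to start there. Its summary $(\psi,c,\psi)$ is then in $\Lp(x)$, so it is a loop step at the root of a block, and $c$ is even by (B3). If it does not visit $x$, rotate it to start with a step that $x$ owns, and replace the excursions by loop steps. The result stays in one attached copy and is mapped to a closed block trace. Its priority is even by (B3).
\end{proof}

\subsection{Bounding the Traces}

For odd $c$, a \emph{$c$-trace} is a finite trace of priority at most $c$. Its \emph{weight} is the number of its steps that have priority $c$.

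\begin{lemma}\label{lem:bound}
For each odd $c$, the weights of the $c$-traces of $\T$ are bounded.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:summary}, a $c$-trace from a position to itself has weight $0$. So it suffices to consider a $c$-trace $\tau_0$ that repeats no position. There are finitely many blocks, so some number $b\geq1$ bounds the total number of positions at any point and its children. A subtrace of $\tau_0$ below $x$ then has at most $b$ steps that are owned by $x$, and at most $b+1$ excursions.

We define traces $\tau_i$ below points $x_i$, starting from $\tau_0$ and the root $x_0$. Let $w_i$ be the weight of $\tau_i$. If $w_i>b$, let $\tau_{i+1}$ be an excursion of $\tau_i$ of largest weight, and let $x_{i+1}$ be the child that it is below. Then
\[
w_i+1\leq(b+1)(w_{i+1}+1).
\]
As $\tau_0$ is finite, the process stops at some $m$ with $w_m\leq b$. Let $\Delta$ be the number of $i<m$ with $w_{i+1}<w_i$. Then $w_0+1\leq(b+1)^{\Delta+1}$, and it remains to bound $\Delta$. Write $\tau_i=\eta_i\,\tau_{i+1}\,\zeta_i$. If $w_{i+1}<w_i$, then $\eta_i$ or $\zeta_i$ has priority $c$.

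\emph{The prefixes $\eta_i$.} If $\eta_i$ is nonempty, then $\tau_{i+1}$ starts at $x_{i+1}$. If $\tau_i$ starts at $x_i$, then $\eta_i$ is nonempty, because $\tau_{i+1}$ does not visit $x_i$. So, after the first nonempty prefix, every $\eta_i$ runs below $x_i$ from a position $(x_i,\psi_i)$ to the position $(x_{i+1},\psi_{i+1})$ where $\tau_{i+1}$ starts. By Lemma~\ref{lem:summary}, its summary is in $\Dn(x_{i+1})$.

Suppose that more than $|N||Q|$ of these later prefixes have priority $c$. Then two of them, with indices $i<i'$, satisfy $n(x_i)=n(x_{i'})$ and $\psi_i=\psi_{i'}$. The branch $x_0,\dots,x_{i'}$ describes a play that is consistent with Builder's strategy, and Spoiler can repeat rounds $i+1,\dots,i'$ forever. The summaries of $\eta_i,\dots,\eta_{i'-1}$, repeated, form an odd descending thread of the resulting play. This is impossible, so at most $|N||Q|+1$ prefixes have priority $c$.

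\emph{The suffixes $\zeta_i$.} In the same way, after the first nonempty suffix, every $\zeta_i$ runs below $x_i$ from $x_{i+1}$ to $x_i$, and its summary is in $\Up(x_{i+1})$. In case (a), the argument above applies with ascending threads, so at most $|N||Q|+1$ suffixes have priority $c$.

In case (b), consider the first visit of such a $\zeta_i$ to $x_i$. It uses an edge from $F'\setminus S$ into $S$, in the copy that created $x_{i+1}$. By the choice of $F'$ and $S$, that copy belongs to an agent with a reversible class. There is at most one such agent, and the copies that created $x_{i+1}$ and $x_{i+2}$ belong to different agents. Hence at most two suffixes are nonempty.

In both cases, $\Delta\leq2|N||Q|+2$.
\end{proof}

\subsection{Gluing the Blocks}

\begin{proof}[Proof of Proposition~\ref{prop:model}]
For each odd $c\leq d$ and each position $(x,\psi)$ of $\T$, let $h_c(x,\psi)$ be the largest weight of a $c$-trace that starts there. Every step $(x,\psi)\to(y,\psi')$ satisfies
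\begin{equation}\label{eq:sig}
h_c(x,\psi)\geq h_c(y,\psi')\ \text{ for all odd }c\geq\Omega(\psi'),\ \text{ strictly if }c=\Omega(\psi').
\end{equation}
The \emph{colour} of $x$ consists of $t(x)$ and the numbers $h_c(x,\psi)$. By Lemma~\ref{lem:bound}, the set $G$ of colours that occur in $\T$ is finite. Condition \eqref{eq:sig} depends on $x$ and $y$ only through their colours.

Call a $G$-coloured frame \emph{$\al$-sound} if witnesses can be chosen on it so that every $\al$-step ends in a position and satisfies \eqref{eq:sig}. Soundness is preserved by disjoint unions and by pulling colours back along bounded morphisms. Each attached copy for $\al$ is a finite frame in $\LG(\al)$, and it is $\al$-sound when we colour its states as their images in $\T$. These copies cover all points. So a finite disjoint union of them gives an $\al$-sound frame $H_\al\in\LG(\al)$ in which every colour of $G$ occurs.

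There is an agent $\gamma$ such that $\LG(\al)$ is elastic for all $\al\neq\gamma$; in case (b), this follows from Lemma~\ref{lem:unfold}. Let $k_\al(g)>0$ be the number of states of colour $g$ in $H_\al$. For $\al\neq\gamma$, apply Lemma~\ref{lem:counts} to $H_\al$, assigning $k_\gamma(g)/k_\al(g)$ to each state of colour $g$. We obtain a finite $\al$-sound frame in $\LG(\al)$ that has $M_\al k_\gamma(g)$ states of each colour $g$. By taking disjoint copies of these frames and of $H_\gamma$, we can give all agents the same number of states of each colour.

Now identify the sets of states of these frames along colour-preserving bijections. This yields a finite pre-model whose relation for each $\al$ is a frame in $\LG(\al)$. All of its steps satisfy \eqref{eq:sig}. On an infinite trace whose largest recurring priority $c$ is odd, $h_c$ would eventually never increase, and it would decrease infinitely often. So the pre-model is well-founded. The colour of $x_0$ occurs in it and $\varphi\in t(x_0)$, so Theorem~\ref{thm:pre} gives a finite $\LG$-model of $\varphi$.
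\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finsat}]
The ``only if'' direction is Remark~\ref{rem:point}. For the other direction, Propositions~\ref{prop:win}(a) and~\ref{prop:model}(a) show that $\varphi$ is finitely $\LG$-satisfiable exactly when Builder wins the two-way game. Lemma~\ref{lem:define} and the decision procedures of the agents let us compute the legal moves, and the winner is then computable.
\end{proof}

Propositions~\ref{prop:win}(b) and~\ref{prop:model}(b) give the ``if'' direction of Theorem~\ref{thm:fmp}.

\section{The Limits of Transfer}\label{sec:fail}

Both constructions of this section describe a finite frame by a formula in the style of Jankov and Fine \cite{BRV01}. For a finite frame $F$ with relation $R$, take a variable $p_v$ for each state $v$, and let
\[
\diag_\al(F)=\bigvee_{v\in F}\Big(p_v\land\bigwedge_{u\neq v}\neg p_u\land\bigwedge_{vRu}\diam{\al}p_u\land[\al]\bigvee_{vRu}p_u\Big).
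\]
This formula holds throughout a generated subframe of $(W,R_\al)$ exactly when the variables $p_v$ define a bounded morphism from that subframe to $F$.

\subsection{Two Reversible Agents}

\begin{proof}[Proof of Theorem~\ref{thm:fmp}, ``only if'' direction]
By Remark~\ref{rem:point}, the finite model property passes from $\LG$ to each $\LG(\al)$. It remains to show that $\LG$ lacks the property when two distinct agents $a,b$ have reversible classes. For $\al\in\{a,b\}$, let $F_\al$ and $r_\al$ witness reversibility, with $F_a$ and $F_b$ disjoint. We define
\[
\rt_\al=p_{r_\al}\land[\al]^*\diag_\al(F_\al),\qquad
\inn_\al=\neg p_{r_\al}\land[\al]^*\diag_\al(F_\al),
\]
\[
\mathit{wf}=\mu Y.\bigwedge_{\al\in\{a,b\}}\big(\inn_\al\to[\al]^*(\rt_\al\to Y)\big),
\]
\[
\theta=\rt_a\land\Inv\big((\inn_a\to\rt_b)\land(\inn_b\to\rt_a)\land\mathit{wf}\big).
\]
Write $y\rightsquigarrow x$ if, for some $\al\in\{a,b\}$, $y$ satisfies $\inn_\al$, $x$ satisfies $\rt_\al$, and $x$ is reachable from $y$ along $R_\al$. Then $\mathit{wf}$ holds at $y$ exactly when no infinite $\rightsquigarrow$-path starts at $y$.

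\emph{$\theta$ is satisfiable.} Start with a copy of $F_a$, and let $x_0$ be its copy of $r_a$. To each state of a copy of $F_a$ other than $r_a$, glue a fresh copy of $F_b$ at $r_b$. Do the same with $a$ and $b$ exchanged, and repeat indefinitely. Where a state has no frame for an agent, use a one-state frame from Remark~\ref{rem:point}. Let $p_v$ hold at the copies of $v$. For each agent we have a disjoint union of frames of its class, so this is an $\LG$-model. The two implications hold everywhere. If $y\rightsquigarrow x$, then $x$ is the copy of $r_\al$ in the frame that created $y$. So every $\rightsquigarrow$-path moves towards $x_0$ and is finite, and $\theta$ holds at $x_0$.

\emph{$\theta$ has no finite model.} Suppose that it holds at a state $x_0$ of a finite $\LG$-model. Let $Z$ be the set of states that are reachable from $x_0$ and satisfy $\rt_a$ or $\rt_b$; it contains $x_0$. Let $x\in Z$ satisfy $\rt_\al$. The subframe that $x$ generates under $R_\al$ is a finite member of $\LG(\al)$, and it has a bounded morphism to $F_\al$ that sends $x$ to $r_\al$. By reversibility, some $y$ in the component of $x$ is not sent to $r_\al$. Then $y$ satisfies $\inn_\al$, so $y\in Z$ and $y\rightsquigarrow x$. Thus every member of the finite set $Z$ has a $\rightsquigarrow$-predecessor in $Z$. It follows that $Z$ contains a $\rightsquigarrow$-cycle, which contradicts $\mathit{wf}$.
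\end{proof}

\subsection{Classes That Are Not Elastic}

A class that is not elastic can enforce an inequality between numbers of states. We pair it with a class that hides the halting problem in such numbers, where formulas of one agent cannot see it.

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Since $\C$ is not elastic, there are a finite $F\in\C$, a state $r\in F$ and an integer $K\geq1$, such that
\begin{equation}\label{eq:ratio}
|f^{-1}(r)|\leq K\,|F'\setminus f^{-1}(r)|
\end{equation}
for every finite $F'\in\C$ and every bounded morphism $f:F'\to F$. In particular, $|F|\geq2$.

\emph{The class $\C'$.} For $i,n,m\geq1$, let $w(i,n,m)$ be the word $(01)^{2i}0^{2n}1^{2m}$. It has $2(i+n)$ zeros and $2(i+m)$ ones. Let $M_1,M_2,\dots$ be an effective list of the Turing machines, run on empty input, and let
\begin{align*}
E_0&=\{w(i,n,m)\mid i+n>K(i+m)\},\\
E_1&=\{w(i,n,m)\mid n\geq i,\ M_i\text{ halts within $n$ steps, and }i+m=(|F|-1)(i+n)\}.
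\end{align*}
For a nonempty binary word $w$, let $F_w$ be the directed cycle on the positions of $w$, with a loop at each position that carries $1$. Let $\C'$ consist of the frames in which every state generates a bounded morphic image of some $F_w$ with $w\in E_0\cup E_1$. This is a modal class. A formula is $\C'$-satisfiable exactly when it is satisfiable on one of these $F_w$, so $\C'$ has the finite model property.

\emph{$\C'$-satisfiability is decidable.} A formula $\psi$ translates to monadic second-order logic, and $F_w$ is definable in $w$. So the set of words $w$ such that $\psi$ is satisfiable on $F_w$ is effectively regular \cite{Thomas97}. Take an automaton for this set, with $s$ states. If it accepts $w(i,n,m)$ with $n\geq s$, then by pumping it accepts $w(i,n',m)$ for arbitrarily large $n'$, and hence a word of $E_0$. So it suffices to test whether the automaton accepts a word of $E_0$, or a word of $E_1$ with $n<s$. The first test is decidable because $E_0$ is context-free: it is the intersection of a regular language with the set of words that have more than $K$ times as many zeros as ones. The second test involves a finite, computable list of words, since $i\leq n<s$.

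\emph{The reduction.} Let $\LG(a)=\C'$ and $\LG(b)=\C$. With a fresh variable $e$, let
\begin{align*}
\mathsf{N}\psi&=(e\land\diam{a}(\neg e\land\psi))\lor(\neg e\land\diam{a}(e\land\psi)),\\
\one&=(e\land\diam{a}e)\lor(\neg e\land\diam{a}\neg e).
\end{align*}
Suppose that $\mathsf{N}\true$ holds throughout $F_w$. Then $e$ alternates along the cycle, $\mathsf{N}\psi$ says that $\psi$ holds at the next position, and $\one$ says that the current letter is $1$. We can therefore compute a formula $\mathit{code}_i$ which says that $11(01)^{2i}00$ is read from the current position. It holds somewhere on $F_{w(j,n,m)}$ if and only if $j=i$. Let
\[
\chi_i=\Inv\big(\mathsf{N}\true\land\diam{a}^*\mathit{code}_i\land\diag_b(F)\land(p_r\leftrightarrow\neg\one)\big).
\]
We claim that $\chi_i$ is finitely $\LG$-satisfiable if and only if $M_i$ halts.

If $M_i$ halts, then some $w=w(i,n,m)$ is in $E_1$. Use $F_w$ for agent $a$, with $e$ true at the even positions. Partition the positions into groups of one zero and $|F|-1$ ones. For agent $b$, put a copy of $F$ on each group, with $r$ on the zero, and let $p_v$ hold at the copies of $v$. This is a finite model of $\chi_i$.

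Conversely, let $\chi_i$ hold at a state of a finite model, and assume that $M_i$ does not halt. We may suppose that all states are reachable from that state, so the body of $\chi_i$ holds everywhere. Call a state a one if it satisfies $\one$, and a zero otherwise. By \eqref{eq:ratio}, applied to the frame of $b$, the model has at most $K$ times as many zeros as ones.

Every $F_w$ is strongly connected, so the frame of $a$ is a disjoint union of frames $H$, each with a surjective bounded morphism $f:F_w\to H$ for some $w\in E_0\cup E_1$. Pull the valuation back along $f$. Then $\mathsf{N}\true\land\diam{a}^*\mathit{code}_i$ holds throughout $F_w$. So $w=w(i,n,m)$ for some $n,m$, and $w\in E_0$ because $M_i$ does not halt. For each position $j$, the state $f(j+1)$ is the only successor of $f(j)$ that has the opposite value of $e$. Hence the kernel of $f$ is invariant under rotation, and all fibres of $f$ have the same size. It follows that $H$ has the same proportion of zeros to ones as $w$, which is more than $K$. Summing over all $H$ gives a contradiction.
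\end{proof}

\section{The Conditions $D,T,B,4,5$}\label{sec:cube}

We return to the logics of \cite{AAAFI22}. Each agent now has a set of conditions among seriality ($D$), reflexivity ($T$), symmetry ($B$), transitivity ($4$) and euclideanness ($5$). We call an agent \emph{symmetric} if it has $B$, or both $T$ and $5$. A symmetric relation is transitive exactly when it is euclidean, so we call a symmetric agent \emph{transitive} if it has $4$ or $5$. Up to equivalence, the transitive symmetric agents have the logics $\mathbf{KB4}$ and $\mathbf{S5}$, and the other symmetric agents have $\mathbf{KB}$, $\mathbf{DB}$ and $\mathbf{TB}$.

\begin{corollary}\label{cor:cube}
Let each class of $\LG$ be defined by conditions among $D,T,B,4,5$.
\begin{enumerate}
\item $\LG$ has the finite model property if and only if at most one agent is symmetric and every symmetric agent is transitive.
\item Finite $\LG$-satisfiability is decidable.
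\end{enumerate}
\end{corollary}

\begin{proof}
We first treat single agents. Conditions among $D,T,4$ are covered by Theorem~\ref{thm:single}. In a euclidean frame, all states that are reachable from a state $x$ in one or more steps have the same successors. We can identify those that agree on the $v$ variables of a formula, which gives a bounded morphic image of the subframe generated by $x$ with at most $2^v+1$ states. So the classes with $5$, and those with both $B$ and $4$, have the finite model property and decidable satisfiability.

For $\mathbf{KB}$, $\mathbf{DB}$ and $\mathbf{TB}$, we use the standard infinity axiom for backward modalities (see \cite{Vardi98,Boj02}), with three colours to give edges a direction. Let $u$ say that exactly one of $q_0,q_1,q_2$ holds. With indices modulo $3$, consider
\[
\Inv\Big(u\land\bigwedge_j(q_j\to\diam{\al}q_{j+1})\land\mu Y.\bigwedge_j\big(q_j\to[\al](q_{j-1}\to Y)\big)\Big).
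\]
This formula holds on the natural numbers, where $m$ sees $n$ when $|m-n|\leq1$, and $n$ satisfies $q_{n\bmod 3}$. In a finite symmetric model, the second conjunct gives a cycle along which the index increases at each step, and its reversal violates the third. So these three classes lack the finite model property. Their finite satisfiability problems are decidable by Theorem~\ref{thm:single}. For $D$, we add the conjunct $\Inv(\diam{\al}\true)$. For $T$, we replace $[\al]\psi$ by $\psi\land[\al]\psi$ and $\diam{\al}\psi$ by $\psi\lor\diam{\al}\psi$ throughout.

Next, symmetric agents have reversible classes by Example~\ref{ex:classes}(a). Any other agent has its conditions among $D,T,4$ or among $D,4,5$. Given a frame for it and a state $r$, add a fresh state that sees the successors of $r$, and that also sees itself if the agent has $T$. This preserves the conditions, so the class is not reversible by Example~\ref{ex:classes}(b). Part 1 now follows from Theorem~\ref{thm:fmp}. All these classes are elastic by Example~\ref{ex:classes}(c), so part 2 follows from Theorem~\ref{thm:finsat}.
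\end{proof}

\begin{remark}
Remark~3 of \cite{AAAFI22} states that the finite model property fails whenever two agents have $B$ or $5$. By Corollary~\ref{cor:cube}, this is correct for two symmetric agents, but not for $5$ in general: $\mathbf{K5}_k^\mu$, $\mathbf{K45}_k^\mu$ and $\mathbf{KD45}_k^\mu$ have the property for every number $k$ of agents. A state can always be placed outside the cluster that a believing agent considers possible, so a trace that enters the cluster need not be able to come back. For an agent with $\mathbf{S5}$, the state has to be in the cluster.
\end{remark}

\begin{remark}
The termination conditions for the tableaux in \cite[Theorem~19]{AAAFI22} assume a function that bounds the size of a smallest model in terms of the size of the formula. Part 1 of Corollary~\ref{cor:cube} lists exactly the logics for which such a function exists. It is then computable, because satisfiability is decidable and, up to renaming, there are finitely many formulas of each size.
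\end{remark}

\section{Conclusions}\label{sec:concl}

We examined finite models for fusions of modal classes in a language with recursion. When the parts have the finite model property, the only obstacle to its transfer is a pair of reversible agents. Decidability of finite satisfiability survives that obstacle as long as at most one class is not elastic, and no class that is not elastic is safe with all partners. Both positive results come from one game, whose moves are checked by single-agent formulas.

\paragraph{Open Questions and Future Work}
We have not tried to optimize the algorithm of Theorem~\ref{thm:finsat} or the size of the models that we construct. It would be useful to know how much larger than those of its parts the smallest models of a fusion can be.

The class $\C'$ of Theorem~\ref{thm:undec} was made for the reduction. We do not know whether two finitely axiomatizable logics can show the same behaviour. We also leave open whether Theorem~\ref{thm:finsat} extends to all modal classes when the single-agent procedures can test linear constraints on the numbers of states.

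Finally, our agents are independent of each other. Combinations of knowledge and time often impose conditions, such as perfect recall, that involve two relations at once. A criterion for the finite model property under such conditions would need a different way to cut a model into blocks.

\end{document}
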